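\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\kh}{\widehat k}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathrm{CC}}

\title{Which Pre-tests Keep Wald Regions Reliable After a Specification Search?\\[4pt]
\large A Characterization for Monotone Searches in Separable Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a specification fails a pre-trend or balancing test, researchers often try another one. Can the confidence region they finally report be trusted? We consider Gaussian estimators with a separable covariance, as when specifications reweight the same homoskedastic units, and searches that rank each specification by a nondecreasing function of its pre-test statistic. Suppose that all specifications are valid and that the statistic is a seminorm. We show that Wald regions of every dimension remain conservative, in all such designs and searches, if and only if the squared statistic is a quadratic form. $F$-tests and mean squared prediction errors have this property, and the sup-$t$ test does not. For a scalar parameter and a quadratic statistic, we also obtain a finite-sample $t$-test with unknown covariance, and a coverage bound for invalid specifications.
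\end{abstract}

\section{Introduction}

A rejected specification test rarely ends a project. A researcher who finds differential pre-trends in a difference-in-differences (DID) study adds controls, changes the comparison group or trims the sample, and tests again. Matching and synthetic control methods automate this process: they go through many comparison groups and keep the one with the best pre-treatment fit. The confidence region that is eventually reported usually ignores the search.

\medskip
De Chaisemartin and D'Haultf\oe uille (2024, hereafter CD) study the case of one specification. They show that if it is valid, the usual confidence region is conservative conditional on passing any pre-test with a symmetric convex acceptance region. They leave two questions open: what happens when researchers respecify and test again, and which pre-test should be used. Their tool, the Gaussian correlation inequality, does not answer the first question, because stopping at the third specification means that two tests rejected, and rejection regions are not convex.

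\medskip
We show that the two questions are linked. Suppose that specification $k\in\{1,\dots,K\}$ delivers an estimator $\widehat\beta_k$ of a vector $\beta_k$, for instance a path of event-study effects, a Wald region $\mathrm{CR}_k$ of level $1-\alpha$, and placebo estimates $\widehat\theta_k$ summarized by a statistic $T_k$. The researcher reports specification $\kh$, or nothing, in which case $\kh=0$. We study the conditional coverage rate
\[
\CC:=P\big(\beta_{\kh}\in\mathrm{CR}_{\kh}\,\big|\,\kh\neq0\big).
\]
We impose two conditions. First, the estimators are Gaussian with a \emph{separable} covariance: it is the product of a covariance across specifications and a covariance across outcomes, both unrestricted. Second, the search is \emph{monotone}: it minimizes a score that is nondecreasing in each specification's own $T_k$. Stopping at the first specification of a list that passes is a monotone search. So is choosing the best penalized fit.

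\subsubsection*{Results under the null}

Suppose that all specifications are valid. Our main result (Theorems \ref{thm:main} and \ref{thm:converse}) is that, among statistics given by a seminorm of the placebo estimates,
\begin{equation}\label{eq:intro}
\begin{array}{c}\CC\ge1-\alpha\text{ in every separable Gaussian design}\\ \text{and for every monotone search}\end{array}
\iff
\begin{array}{c}\text{the squared statistic}\\ \text{is a quadratic form.}\end{array}
\end{equation}
With a quadratic statistic, joint inference on any number of parameters thus needs no correction, however many specifications are tried and however they are correlated. With any other seminorm, and with the sup-$t$ test, two specifications can produce under-coverage. Pre-tests that are equally safe when used once therefore differ when they guide a search.

\medskip
The positive part of \eqref{eq:intro} is a new Gaussian inequality. It rests on a geometric fact (Lemma \ref{lem:mix}): smoothing the indicator of a centered ellipsoid with Gaussian noise gives a mixture of indicators of centered ellipsoids. For a scalar parameter in the normal linear model, we also prove a version in which no variance is known (Theorem \ref{thm:t}). It gives a finite-sample $t$-test for synthetic control with i.i.d.\ Gaussian units and arbitrary serial correlation.

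\subsubsection*{Results under the alternative}

Researchers search because some specifications may be invalid. With a quadratic statistic, the probability of reporting a valid specification whose region misses remains at most $\alpha$, whatever the distribution of the invalid ones (Corollary \ref{cor:strong}). For a scalar parameter in a separable Gaussian design, coverage is restored by widening the interval by the size of the \emph{reported} specification's violation (Theorem \ref{thm:alt}). Neither the number of discarded specifications nor their violations enter this bound.

\subsubsection*{Related literature and outline of the paper}

Besides CD, inference after one pre-test is studied by Roth (2022) for DID, and by Permutt (1990) and Zhao and Ding (2023) for balancing tests. In rerandomization, Li, Ding and Rubin (2018) and Wang and Li (2025) obtain conservativeness when one keeps the first acceptable, or the best, of independent draws according to the Mahalanobis distance. Here the candidates are dependent, and the quadratic form may be unrelated to the covariance. Hoshino and Nakano (2026) study the choice of DID controls by pre-treatment fit. They show that without normality it can favor controls with a large conditional error variance, which is a reason to take our Gaussian assumption seriously in small samples.

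\medskip
Other work modifies the procedure, through simultaneous inference (Berk et al., 2013), conditioning on the selection (Lee et al., 2016), or residualizing the estimator on the diagnostics (Sarfati and Vilfort, 2026). These methods do not need separability. We ask, as CD do, when the unmodified region is already valid.

\medskip
With $K=1$, Theorem \ref{thm:main} is the correlation inequality for two centered ellipsoids of Schechtman, Schlumprecht and Zinn (1998). That inequality was extended by Harg\'e (1999) to an ellipsoid and a symmetric convex set, by Royen (2014) to two symmetric convex sets, and by Nakamura and Tsuji (2025) to centered convex sets. Our proof of Theorem \ref{thm:main} uses none of these results. Theorem \ref{thm:converse} shows that once a search is allowed, the ellipsoid defining the test cannot be replaced by any other symmetric convex body.

\medskip
Section \ref{sec:null} treats valid specifications and Section \ref{sec:alt} invalid ones. Section \ref{sec:conclu} discusses limitations. Proofs not given in the text are in the appendix.

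\section{Results under the null hypothesis}\label{sec:null}

\subsection{Set-up and examples}

Let $\widehat\beta_k\in\R^p$ and $\widehat\theta_k\in\R^q$. The target $\beta_k$ may vary with $k$. For scale factors $v_k>0$, define
\[
Y_k:=(\widehat\beta_k-\beta_k)/v_k,\qquad X_k:=\widehat\theta_k/v_k,\qquad Z_k:=(Y_k',X_k')'.
\]
Specification $k$ is \emph{valid} if $E[Z_k]=0$. The null hypothesis is that all specifications are valid.

\begin{hyp}[Separable Gaussian design]\label{hyp:sep}
$(Z_1,\dots,Z_K)$ is Gaussian and, for some correlation matrix $C$,
\[
\mathrm{Cov}(Z_k,Z_l)=C_{kl}\,\Sigma,\qquad \Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{12}'&\Sigma_{22}\end{pmatrix},
\]
where the $p\times p$ block $\Sigma_{11}$ is nonsingular.
\end{hyp}

The Wald region $\mathrm{CR}_k$ contains $\beta_k$ if and only if $Y_k'\Sigma_{11}^{-1}Y_k$ is at most the $1-\alpha$ quantile of a $\chi^2_p$ distribution. The pre-test statistic is $T_k:=T(X_k)$, for a function $T:\R^q\to[0,\infty)$. Throughout, quadratic forms are positive semidefinite, and the \emph{first minimizer} of a finite list is the smallest index attaining its minimum.

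\begin{hyp}[Monotone search]\label{hyp:mon}
There are nonrandom, nondecreasing scores $s_k:[0,\infty)\to\R\cup\{+\infty\}$ such that $\kh=0$ if all the $s_k(T_k)$ are infinite, and $\kh$ is the first minimizer of $s_k(T_k)$ otherwise. Moreover, $P(\kh\ne0)>0$.
\end{hyp}

Testing down a list until a specification passes corresponds to $s_k(t)=k$ if $t\le\kappa_k$ and $s_k(t)=+\infty$ otherwise, where $\kappa_k$ is the $k$-th critical value. Choosing the best fit corresponds to $s_k(t)=t$. Assumption \ref{hyp:mon} also allows penalties, thresholds that are relaxed when nothing passes, and a return to the baseline specification. Replacing $T$ by $T^2$ does not change the class of searches.

\paragraph{Example DID.}
Unit $i$ has $p$ post-treatment and $q$ pre-treatment outcome changes, with error vector $\eps_i$. Errors are independent across units, with distribution $\N(0,\sigma_i^2\Sigma)$, so serial correlation is unrestricted. Specification $k$ applies the same weights $(w_{ki})_i$ to all $p+q$ outcomes. This covers changes of comparison group and of sample. Conditional on the regressors, it also covers adding controls, by the Frisch--Waugh theorem. The random part of $(\widehat\beta_k,\widehat\theta_k)$ is $\sum_iw_{ki}\eps_i$, so Assumption \ref{hyp:sep} holds with $v_kv_lC_{kl}=\sum_i\sigma_i^2w_{ki}w_{li}$. The $F$-test of pre-trends has $T(x)=x'\Sigma_{22}^{-1}x$.

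\paragraph{Example synthetic control.}
Unit 1 is treated. Untreated outcome paths are i.i.d.\ Gaussian across units, which allows for factor models with Gaussian loadings. Specifications are weight vectors $w=(1,-\omega')'$, with $\omega$ in the simplex (Abadie, Diamond and Hainmueller, 2010). One minimizes $\widehat\theta_w'V\widehat\theta_w+\zeta\|\omega\|^2$, for a fixed positive semidefinite $V$ and $\zeta\ge0$. This is a monotone search, with $v_w=\|w\|$, $T(x)=x'Vx$ and $s_w(t)=\|w\|^2t+\zeta\|\omega\|^2$. Here $V$ is typically not proportional to $\Sigma_{22}^{-1}$. Section \ref{sub:inf} handles the continuum of weights.

\medskip
Some restriction across specifications is needed, as the following benchmark shows.

\begin{prop}\label{prop:nosep}
Suppose only that $Z_1$ is centered Gaussian, and that specification 1 is reported whenever it passes a level-$\gamma$ test with a symmetric convex acceptance region. Then $\CC\ge(1-\alpha)(1-\gamma)$. If $\gamma\le\alpha$, this bound cannot be improved, even when all specifications are valid and jointly Gaussian and one stops at the first that passes a two-sided $t$-test.
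\end{prop}

\subsection{Main results}

\subsubsection{Conservative inference}

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{hyp:sep} and \ref{hyp:mon} hold, all specifications are valid, and $T$ is a quadratic form. Then, for every quadratic form $A$ on $\R^{p+q}$ and every $c>0$,
\begin{equation}\label{eq:main}
P\big(A(Z_{\kh})\le c\,\big|\,\kh\ne0\big)\ \ge\ P\big(A(Z_1)\le c\big).
\end{equation}
In particular, $\CC\ge1-\alpha$.
\end{thm}

The covariance $\Sigma$ and the forms $T$ and $A$ need not be related in any way. So \eqref{eq:main} also covers Wald regions for subvectors and linear combinations. If the researcher uses wrong values of $\Sigma_{11}$ and $\Sigma_{22}$, it shows that coverage after the search is at least coverage without it. The key step is the following lemma.

\begin{lem}\label{lem:mix}
Let $A$ be a quadratic form on $\R^d$, $e\in\R^d$ and $N\sim\N(0,1)$. There are a measurable family of quadratic forms $(A_\omega)$ and a nonnegative measure $\nu$, of mass at most one, such that for all $x\in\R^d$,
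\[
P\big(A(x+Ne)\le1\big)=\int\ind{A_\omega(x)\le1}\,\nu(d\omega).
\]
\end{lem}

The left-hand side is an average of \emph{shifted} ellipsoids, and the lemma rewrites it as an average of \emph{centered} ones. To prove the theorem, we subtract from $T$ the largest multiple of $A$ that leaves it positive semidefinite, and replace the subtracted term by its value on the boundary of the confidence region. This can only lower coverage, and the new search ignores one direction. We integrate that direction out. Lemma \ref{lem:mix} then returns us to the same problem in one dimension less.

\medskip
Theorem \ref{thm:main} has the usual asymptotic counterpart. Suppose that $K$ is fixed, the standardized estimators converge jointly in distribution to $(Z_k)_k$, and the matrices in the two statistics are consistently estimated. Suppose also that the selection rule is almost surely constant near the limit $(T_k)_k$, as it is when one tests down a list with positive critical values. Then, by the continuous mapping theorem, conditional coverage converges to the $\CC$ of the limit design, which is at least $1-\alpha$.

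\medskip
With $F$-tests, one can also let earlier test statistics determine which specification is tried next, and use regions that are not ellipsoids.

\begin{prop}\label{prop:adapt}
Suppose that Assumption \ref{hyp:sep} holds with $\Sigma$ nonsingular, all specifications are valid, and $T(x)=x'\Sigma_{22}^{-1}x$. Let $\kappa\in(0,\infty]$, and let $\kh$ be any measurable function of $(T_1,\dots,T_K)$ such that (i) $T_{\kh}\le\kappa$ whenever $\kh\ne0$, and (ii) $\kh\neq0$ and $T_{\kh}\le T_1$ whenever $T_1\le\kappa$. Then $P(Y_{\kh}\in S\mid\kh\ne0)\ge P(Y_1\in S)$ for every symmetric convex set $S$.
\end{prop}

\subsubsection{Necessary and sufficient condition on the pre-test}

\begin{thm}\label{thm:converse}
Fix $\alpha\in(0,1)$ and a seminorm $T$ on $\R^q$. The following are equivalent.
\begin{enumerate}
\item[(a)] $T^2$ is a quadratic form.
\item[(b)] $\CC\ge1-\alpha$ whenever Assumptions \ref{hyp:sep} and \ref{hyp:mon} hold and all specifications are valid.
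\end{enumerate}
If (a) fails, then $\CC<1-\alpha$ in a design with $p=1$, two valid specifications and $\Sigma$ nonsingular, under a rule of the form
\begin{equation}\label{eq:rule}
\kh=2\ \text{ if } T_1>t_1\text{ and }T_2\le t_2,\qquad \kh=1\ \text{ otherwise},
\end{equation}
with $t_1>t_2$. The same failure occurs with $q=3$ and the studentized sup-$t$ statistic $\max_j|X_{k,j}|/V(X_{k,j})^{1/2}$.
\end{thm}

Under \eqref{eq:rule}, the researcher abandons the baseline only if it fails and the alternative passes a stricter test. This is a monotone search: take $s_1(t)=2\cdot\ind{t>t_1}$ and $s_2(t)=1+2\cdot\ind{t>t_2}$. The sup-$t$ statistic needs a separate statement because its weights depend on $\Sigma$.

\medskip
Theorem \ref{thm:converse} concerns exact guarantees. In the designs that we construct, the tests rarely pass and the loss of coverage is small. We do not claim that searching with a sup-$t$ test leads to large distortions in practice.

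\subsubsection{Unknown variances in finite samples}

With few units, $\Sigma$ cannot be treated as known. Let $\mathbf y\in\R^n$ collect a scalar outcome, and let the $n\times q$ matrix $\mathbf P$ collect the placebo outcomes. Suppose that
\begin{equation}\label{eq:lin}
\mathbf y=\beta D+W\pi+\eps,\qquad \mathbf P=W\Pi+\mathcal E,
\end{equation}
where $D$ and $W$ are nonrandom, the rows of $(\eps,\mathcal E)$ are i.i.d.\ $\N(0,\Sigma)$, and $\Sigma_{11}>0$. Specification $k$ is a nonrandom $w_k\in\R^n$ with $w_k'D=1$ and $w_k'W=0$. It gives $\widehat\beta_k=w_k'\mathbf y$, $\widehat\theta_k=\mathbf P'w_k$ and $v_k=\|w_k\|$. Let $M$ be the projection on the orthogonal complement of the columns of $W$, and suppose that $f:=\mathrm{rank}(M)-1\ge1$. With $\tau$ the $1-\alpha/2$ quantile of Student's distribution with $f$ degrees of freedom, let
\[
\mathrm{CS}_k:=\Big\{b\in\R:\ (\widehat\beta_k-b)^2\le\frac{\tau^2}{f+\tau^2}\,\|w_k\|^2\,\|M(\mathbf y-bD)\|^2\Big\}.
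\]
For the least-squares weights $MD/\|MD\|^2$, this is the textbook $t$-interval. It is a bounded interval whenever $\|w_k\|^2\|MD\|^2<1+f/\tau^2$.

\begin{thm}\label{thm:t}
In model \eqref{eq:lin}, suppose that Assumption \ref{hyp:mon} holds with $T$ a nonrandom quadratic form. Then $P(\beta\in\mathrm{CS}_{\kh}\mid\kh\ne0)\ge1-\alpha$.
\end{thm}

\subsection{Searching over infinitely many specifications}\label{sub:inf}

Suppose that $w$ ranges over a compact set of weights, and that the criterion is finite, continuous in $w$, and almost surely has a unique minimizer $\widehat w$. Take increasing finite subsets with dense union. Their minimizers converge almost surely to $\widehat w$. Coverage is defined by a weak inequality between continuous functions of $w$, so it holds at $\widehat w$ if it holds for infinitely many of these minimizers. By Fatou's lemma, Theorems \ref{thm:main} and \ref{thm:t} apply to $\widehat w$.

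\paragraph{Example synthetic control: application of Theorem \ref{thm:t}.}
Let $W$ be the constant and $D$ the indicator of unit 1. If $\zeta>0$, the minimizer is unique. If $\zeta=0$, take the minimizer of smallest norm, which is the limit of those obtained as $\zeta\downarrow0$, and repeat the argument above. In both cases $\mathrm{CS}_{\widehat w}$ covers $\beta$ with probability at least $1-\alpha$. This holds with as few as two donors, for any number of periods and any serial correlation, although the weights are treated as fixed.

\section{Results under the alternative}\label{sec:alt}

\subsection{Lists that contain invalid specifications}

\begin{cor}\label{cor:strong}
Suppose that Assumption \ref{hyp:mon} holds with $T$ a quadratic form, and that the specifications in a set $\mathcal V$ are valid and satisfy Assumption \ref{hyp:sep}. The others are unrestricted. Then
\[
P\big(\kh\in\mathcal V,\ \beta_{\kh}\notin\mathrm{CR}_{\kh}\,\big|\,\kh\ne0\big)\le\alpha.
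\]
\end{cor}

To see this, let $\widetilde k$ be the outcome of the same search restricted to $\mathcal V$. If $\kh\in\mathcal V$, then $\kh=\widetilde k$. By Theorem \ref{thm:main}, the unconditional probability of the event is thus at most $\alpha P(\widetilde k\ne0)\le\alpha P(\kh\ne0)$. The corollary bounds a joint probability. It does not bound non-coverage conditional on $\kh\in\mathcal V$.

\subsection{``Global'' results}

We now let every specification be invalid, with $E[Z_k]=\mu_k=(\mu_{1k},\mu_{2k}')'$. These means represent local alternatives in the Gaussian limit. Let $p=1$ and normalize $\Sigma_{11}=1$. Let $z$ be the $1-\alpha/2$ standard normal quantile and, for $\Sigma$ nonsingular,
\[
B_k:=(\mu_k'\Sigma^{-1}\mu_k)^{1/2},\qquad \Gamma:=\Sigma_{12}\Sigma_{22}^{-1}.
\]

\begin{thm}\label{thm:alt}
Suppose that Assumptions \ref{hyp:sep} and \ref{hyp:mon} hold with $p=1$, $\Sigma_{11}=1$, $\Sigma$ nonsingular and $T$ a quadratic form.
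\begin{enumerate}
\item For all $\mu_1,\dots,\mu_K$, $\ P(|Y_{\kh}|\le z+B_{\kh}\mid\kh\ne0)\ge1-\alpha$.
\item If $T(x)=x'\Sigma_{22}^{-1}x$, Point 1 holds with $B_k$ replaced by $|\mu_{1k}-\Gamma\mu_{2k}|+|\Gamma\mu_{2k}|$.
\item If $T(x)=x'\Sigma_{22}^{-1}x$ and $\mu_{1k}=\Gamma\mu_{2k}$ for all $k$, then $\CC\ge\min_kP(\beta_k\in\mathrm{CR}_k)$.
\end{enumerate}
\end{thm}

Even without a pre-test, a violation of size $B_k$ can bias $Y_k$ by $B_k$. By Point 1, a researcher who adds a bound on $B_k$ to the critical value needs no further allowance for the search. With $K=1$, Point 3 is the global result of CD (their Theorem 4). Under their condition on the biases, a search with $F$-tests covers at least as often as the worst specification on the list would if it were always reported.

\section{Concluding remarks}\label{sec:conclu}

In separable Gaussian designs with valid specifications, monotone searches guided by a quadratic statistic keep Wald regions conservative, and no other seminorm has this guarantee. This gives a reason to prefer quadratic statistics when a rejection may lead to respecification.

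\medskip
The results have limits. Coverage is averaged over the specification that ends up being reported, and is not conditional on its identity. Searches that look at the treatment effect estimates, or at the signs of the placebo estimates, are not covered. Separability fails if serial correlation differs across units or if specifications change the outcome. Proposition \ref{prop:nosep} then gives a weaker guarantee. Finally, a search makes it easier for an invalid specification to pass, and our results do not restore the power of the test.

\medskip
We leave two problems open. The first is whether Theorem \ref{thm:main} holds for all symmetric convex confidence regions. The second is how much coverage a non-quadratic statistic can lose, in particular when the same test is applied down a list at a conventional level.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

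Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.} 105, 493--505.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. \emph{Ann. Statist.} 41, 802--837.

de Chaisemartin, C. and X. D'Haultf\oe uille (2024). Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? arXiv:2407.03725.

Harg\'e, G. (1999). A particular case of correlation inequality for the Gaussian measure. \emph{Ann. Probab.} 27, 1939--1951.

Hoshino, T. and R. Nakano (2026). Valid tests and confidence intervals in difference-in-differences. arXiv:2610.01464.

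Jordan, P. and J. von Neumann (1935). On inner products in linear, metric spaces. \emph{Ann. of Math.} 36, 719--723.

Lee, J., D. Sun, Y. Sun and J. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 907--927.

Li, X., P. Ding and D. Rubin (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proc. Natl. Acad. Sci.} 115, 9157--9162.

Nakamura, S. and H. Tsuji (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Permutt, T. (1990). Testing for imbalance of covariates in controlled experiments. \emph{Stat. Med.} 9, 1455--1462.

Roth, J. (2022). Pretest with caution: event-study estimates after testing for parallel trends. \emph{AER: Insights} 4, 305--322.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.

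Sarfati, R. and V. Vilfort (2026). Integrating diagnostic checks into estimation. arXiv:2604.16690.

Schechtman, G., T. Schlumprecht and J. Zinn (1998). On the Gaussian measure of the intersection. \emph{Ann. Probab.} 26, 346--357.

Wang, Y. and X. Li (2025). Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. \emph{J. Econometrics}.

Zhao, A. and P. Ding (2023). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.

\endgroup

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

The following deterministic lemma compares a search with one in which part of the statistic is frozen. When all $r_k$ are zero, it reduces the search to one fixed index, in the spirit of the intersection-union principle (Berger, 1982).

\begin{lem}\label{lem:freeze}
Let $s_1,\dots,s_K$ be nondecreasing real functions, and let $\lambda,a_k,c_k,r_k\ge0$. Let $\kh$ and $k^*$ be the first minimizers of $s_k(\lambda a_k+r_k)$ and $s_k(\lambda c_k+r_k)$, respectively. If $a_{k^*}\le c_{k^*}$, then $a_{\kh}\le c_{\kh}$.
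\end{lem}

\noindent\emph{Proof.} Suppose that $a_{k^*}\le c_{k^*}$ and $a_{\kh}>c_{\kh}$, so that $\kh\ne k^*$. Then
\[
s_{\kh}(\lambda c_{\kh}+r_{\kh})\le s_{\kh}(\lambda a_{\kh}+r_{\kh})\le s_{k^*}(\lambda a_{k^*}+r_{k^*})\le s_{k^*}(\lambda c_{k^*}+r_{k^*})\le s_{\kh}(\lambda c_{\kh}+r_{\kh}).
\]
All these terms are equal, so both indices minimize both lists. As each is a first minimizer, $\kh=k^*$, a contradiction. \hfill$\square$

\paragraph{Reduction to searches that always report.}
Replace finite scores by their arctangent and infinite scores by 3. Add a specification $K+1$ with constant score 2. The new search has real scores, agrees with the old one when $\kh\ne0$, and selects $K+1$ otherwise. Suppose that, conditional on the original data, specification $K+1$ covers with a constant probability $p_0$. If $p_1$ is the conditional coverage of the old search, the new one covers with probability
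\[
P(\kh\ne0)\,p_1+P(\kh=0)\,p_0.
\]
To prove that $p_1\ge p_0$, it is thus enough to show that the new search covers with probability at least $p_0$.

\paragraph{Splitting off a linear form.}
Let $Q$ be a quadratic form on a Euclidean space and let $a\ne0$. The minimum $\lambda$ of $Q$ on $\{x:a'x=1\}$ is attained. Let $e$ be a minimizer, rescaled to unit length. The form $Q^*(x):=Q(x)-\lambda(a'x)^2$ is positive semidefinite by homogeneity, and it vanishes at $e$. Hence it depends only on the projection $x^\perp$ of $x$ on $e^\perp$. With $\sigma:=a'e>0$ and $a_1:=a-\sigma e$,
\begin{equation}\label{eq:split}
Q(x)=\lambda(a'x)^2+Q^*(x^\perp),\qquad a'x=\sigma\,e'x+a_1'x^\perp.
\end{equation}

\subsection{Proof of Lemma \ref{lem:mix}}

If $A(e)=0$, then $A(x+Ne)=A(x)$ and there is nothing to prove. Otherwise, let $\sigma^2:=A(e)$. Completing the square gives a linear form $\ell$ and a $d\times d$ matrix $L$ such that
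\[
A(x+te)=(\ell(x)+\sigma t)^2+\|Lx\|^2.
\]
Let $\varphi_\sigma$ be the $\N(0,\sigma^2)$ density. For $\omega=(b,\xi)\in(0,\infty)\times\R^d$, define
\[
A_\omega(x):=\frac{(\ell(x)-\xi'Lx)^2}{b^2}+\|Lx\|^2,\qquad
\nu(d\omega):=\big[\varphi_\sigma(b-1)-\varphi_\sigma(b+1)\big]db\otimes\N(0,\sigma^2I_d)(d\xi).
\]
The measure $\nu$ is nonnegative, with mass at most one. If $\|Lx\|>1$, both sides of the identity are zero. If $\|Lx\|=1$, they are also zero, because $N$ and $\xi'Lx$ have continuous distributions.

Suppose that $\|Lx\|<1$, and let $s:=(1-\|Lx\|^2)^{1/2}$. Let $\eta\sim\N(1,\sigma^2)$ and $\xi\sim\N(0,\sigma^2I_d)$ be independent. Since $s^2+\|Lx\|^2=1$, we have $\xi'Lx\pm\eta s\sim\N(\pm s,\sigma^2)$. Ties having probability zero,
\begin{align*}
P(A(x+Ne)\le1)&=P(\ell(x)\le s-\sigma N)-P(\ell(x)\le-s-\sigma N)\\
&=E\big[\ind{\ell(x)-\xi'Lx\le\eta s}-\ind{\ell(x)-\xi'Lx\le-\eta s}\big]\\
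&=E\big[\mathrm{sign}(\eta)\,\ind{|\ell(x)-\xi'Lx|\le|\eta|s}\big].
\end{align*}
The last indicator equals $\ind{A_{(|\eta|,\xi)}(x)\le1}$. Grouping the values $\eta=b$ and $\eta=-b$ gives the result.

\subsection{Proof of Theorem \ref{thm:main}}

Rescale $A$ so that $c=1$. Apply the reduction of Section \ref{app:prelim} with $Z_{K+1}$ an independent copy of $Z_1$, which preserves Assumption \ref{hyp:sep}. We may also take $Z_k=\Sigma^{1/2}G_k$, where
\begin{equation}\label{eq:G}
(G_k)_k\text{ is Gaussian},\qquad \mathrm{Cov}(G_k,G_l)=C_{kl}I_d .
\end{equation}
It is therefore enough to prove the following claim. \emph{If $(G_k)_k$ is centered and satisfies \eqref{eq:G}, $Q$ and $A$ are quadratic forms, and $\kh$ is the first minimizer of $s_k(Q(G_k))$ for real nondecreasing scores, then $P(A(G_{\kh})\le1)\ge P(A(G_1)\le1)$.}

We use induction on $d$. The claim is trivial if $d=0$ or $A=0$.

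\paragraph{Step 1: freezing.}
Let $\lambda$ be the largest $t\ge0$ such that $Q-tA$ is positive semidefinite. It is finite because $A\ne0$. The form $Q^*:=Q-\lambda A$ is singular, since otherwise $\lambda$ could be increased. Let $e$ be a unit vector in its kernel, and let $k^*$ be the first minimizer of $s_k(\lambda+Q^*(G_k))$. Lemma \ref{lem:freeze}, with $a_k=A(G_k)$, $c_k=1$ and $r_k=Q^*(G_k)$, gives
\[
P(A(G_{\kh})\le1)\ge P(A(G_{k^*})\le1).
\]

\paragraph{Step 2: integrating out $e$.}
Write $G_k=R_k+N_ke$, with $R_k\in e^\perp$. By \eqref{eq:G}, the families $(N_k)_k$ and $(R_k)_k$ are independent, each $N_k$ is standard normal, and $(R_k)_k$ satisfies \eqref{eq:G} in $e^\perp$. As $Q^*(G_k)=Q^*(R_k)$, the index $k^*$ is a function of $(R_k)_k$. So $N_{k^*}$ is standard normal conditional on $(R_k)_k$. By Lemma \ref{lem:mix} and Fubini's theorem,
\[
P(A(G_{k^*})\le1)=\int P(A_\omega(R_{k^*})\le1)\,\nu(d\omega).
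\]

\paragraph{Step 3: conclusion.}
In $e^\perp$, $k^*$ is the search with form $Q^*$ and scores $t\mapsto s_k(\lambda+t)$. By the induction hypothesis, the last integral is at least $\int P(A_\omega(R_1)\le1)\,\nu(d\omega)$. By Lemma \ref{lem:mix} again, this equals $P(A(G_1)\le1)$.

\subsection{Proof of Theorem \ref{thm:converse}}

Theorem \ref{thm:main} shows that (a) implies (b). For the remaining statements, let $z$ be the $1-\alpha/2$ standard normal quantile.

\paragraph{Step 1: a criterion for under-coverage.}
Let $u\in\R^q$ and let $H$ be a $q\times m$ matrix such that $(y,r)\mapsto T(yu+Hr)$ is a norm on $\R^{1+m}$. Let $t_1>t_2>\min_rT(zu+Hr)$. With $\varphi$ the standard normal density on $\R^m$, define
\[
I_i:=\{r:T(zu+Hr)\le t_i\},\qquad J:=\int_{I_1}\int_{I_2}(r_2-r_1)\varphi(r_2-r_1)\,dr_2\,dr_1\in\R^m.
\]
We show that if $J\ne0$, rule \eqref{eq:rule} under-covers in some design.

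Let $(Y_1,R_1)$ be centered Gaussian, with $V(Y_1)=1$, $V(R_1)=I_m$ and $\mathrm{Cov}(R_1,Y_1)=\rho:=-J/(2\|J\|)$. Denote its density by $\psi$, and let $(\widetilde Y,\widetilde R)$ be an independent copy. For $\eps\in(0,1/2]$, set
\[
(Y_2,R_2):=\sqrt{1-\eps^2}\,(Y_1,R_1)+\eps(\widetilde Y,\widetilde R),\qquad X_k:=Y_ku+\eps^{-1}HR_k .
\]
Assumption \ref{hyp:sep} holds and both specifications are valid. The event $\{\kh=2\}$ is invariant under a global change of sign, so
\[
\Delta_\eps:=\CC-(1-\alpha)=2E\big[(\ind{Y_1>z}-\ind{Y_2>z})\ind{\kh=2}\big].
\]
Substitute $Y_1=z+\eps y$ and $R_1=\eps r$. Then $Y_2>z$ if and only if $y>y_\eps$, where
\[
y_\eps:=\frac{z(1-\sqrt{1-\eps^2})/\eps-\widetilde Y}{\sqrt{1-\eps^2}}\ \longrightarrow\ -\widetilde Y\quad\text{as }\eps\to0.
\]
Hence
\[
\frac{\Delta_\eps}{2\eps^2}=E\iint(\ind{y>0}-\ind{y>y_\eps})\,\ind{\kh=2}\,\psi(z+\eps y,\eps r)\,dy\,dr .
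\]
In these variables, $X_1\to zu+Hr$ and $X_2\to zu+H(r+\widetilde R)$. The sets $\{r:T(zu+Hr)=t_i\}$ are boundaries of convex bodies, so they are null. Thus $\ind{\kh=2}\to\ind{r\notin I_1,\,r+\widetilde R\in I_2}$ almost everywhere. The integrand is bounded. It vanishes unless $|y|\le z+2|\widetilde Y|$ and $T(X_2)\le t_2$, and the latter forces $\|r\|\le2\|\widetilde R\|+\text{const}$. By dominated convergence, with $|\cdot|$ denoting volume,
\[
\frac{\Delta_\eps}{2\eps^2}\to-\psi(z,0)\,E\Big[\widetilde Y\big(|I_2|-|I_1\cap(I_2-\widetilde R)|\big)\Big]=\psi(z,0)\,\rho'J<0 .
\]
The equality uses $E[\widetilde Y\mid\widetilde R]=\rho'\widetilde R$ and $J=E[\widetilde R\,|I_1\cap(I_2-\widetilde R)|]$.

Fix $\eps$ with $\Delta_\eps<0$. To make $\Sigma$ nonsingular, add to $(Z_1,Z_2)$ a small multiple of an independent centered Gaussian pair with covariances $C_{kl}I_{1+q}$. The events $T_k=t_k$ and $|Y_k|=z$ are null, so $\CC$ is continuous under this perturbation and stays below $1-\alpha$.

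\paragraph{Step 2: seminorms that fail (a).}
By Jordan and von Neumann (1935), $T^2$ is a quadratic form if and only if $T$ satisfies the parallelogram law. So there is a plane on which $T^2$ is not quadratic. On this plane $T$ is a norm, since a planar seminorm with a nontrivial kernel is the absolute value of a linear form. Let $B$ be its unit ball. For a basis $(u,v)$ of the plane, let $h:=\max\{y:yu+rv\in B\text{ for some }r\}$. For $|y|<h$, let $\mathrm{mid}(y)$ be the midpoint of the interval $\{r:yu+rv\in B\}$.

We claim that for some basis, $\mathrm{mid}(y)/y$ is not constant on $(0,h)$. This is the classical characterization of ellipses by midpoints of parallel chords, due to Bertrand and Brunn; we include the argument. If $\mathrm{mid}(y)=\mu y$ on $(0,h)$, the same holds on $(-h,0)$ by symmetry. The linear involution $(y,r)\mapsto(y,2\mu y-r)$ then preserves $B$. The linear maps preserving $B$ form a compact group, so they preserve an inner product. For that inner product, the involution is the orthogonal reflection sending $v$ to $-v$. If this held for every $v$, $B$ would be invariant under all reflections, hence a disc, a contradiction.

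Take $0<y_1<y_2<h$ with $\mathrm{mid}(y_1)/y_1\ne\mathrm{mid}(y_2)/y_2$, and apply Step 1 with $H=v$ and $t_i=z/y_i$. The intervals $I_i$ have positive lengths and midpoints $z\,\mathrm{mid}(y_i)/y_i$. Let $\delta\ne0$ be the midpoint of $I_2$ minus that of $I_1$. Then $|I_1\cap(I_2-x)|=g(x-\delta)$, where $g$ is even, compactly supported, nonincreasing on $[0,\infty)$ and positive near 0. So
\[
J=\int_0^\infty x\varphi(x)\,[g(x-\delta)-g(x+\delta)]\,dx .
\]
The bracket is zero or has the sign of $\delta$, and its integral over $(0,\infty)$ is $\int_{-\delta}^{\delta}g\ne0$. Hence $J\ne0$.

\paragraph{Step 3: the sup-$t$ statistic.}
Take $q=3$, $T=\|\cdot\|_\infty$ and $zu=(1,1,1)'$. Let $H$ have rows $(1,0)$, $(0,1)$ and $-(1,1)/\sqrt2$. The matrix $(u,H)$ is nonsingular. The triangle $\mathcal T:=\{r:Hr\le(1,1,1)'\}$ has vertices $(1,1)$, $(1,-1-\sqrt2)$ and $(-1-\sqrt2,1)$, so its centroid $\bar r$ is not zero. For small $\delta>0$, the thresholds $t_1=1+2\delta$ and $t_2=1+\delta$ give $I_1=2\delta\mathcal T$ and $I_2=\delta\mathcal T$. Therefore
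\[
J=\varphi(0)\,|I_1|\,|I_2|\,\big(-\delta\bar r+O(\delta^3)\big)\ne0 .
\]
The rows of $H$ have unit length, so $\eps V(X_{k,j})^{1/2}\to1$ in the design of Step 1. The studentized statistic divided by $\eps$ is thus a norm of $X_k$ that converges to $\|\cdot\|_\infty$. With thresholds $\eps t_1$ and $\eps t_2$, the limit of $\Delta_\eps/\eps^2$ is unchanged. The final perturbation in Step 1 also applies, since the standard deviations vary continuously.

\subsection{Proof of Theorem \ref{thm:t}}

Identify the range of $M$ with $\R^{f+1}$, and let $u_k:=w_k/\|w_k\|$, which lies in it. We may write $M(\eps,\mathcal E)=\mathbf G\Sigma^{1/2}$, where $\mathbf G$ is an $(f+1)\times d$ matrix of independent standard normals and $d=q+1$. Then $y:=M(\mathbf y-\beta D)=\mathbf Ga$ for some $a\ne0$, and $T_k=Q(\mathbf G'u_k)$ for a quadratic form $Q$. Let $\cos_k(y):=|u_k'y|/\|y\|$. We have $\beta\in\mathrm{CS}_k$ if and only if $\cos_k(y)\le\tau/(f+\tau^2)^{1/2}$. For fixed $k$, this event has probability $1-\alpha$.

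Apply the reduction of Section \ref{app:prelim} with $u_{K+1}$ uniform on the sphere and independent of $\mathbf G$, and condition on $u_{K+1}$. It is enough to prove the following claim. \emph{Let $s_k(t,r)$ be real, measurable and nondecreasing in $t$, and let $\kh$ be the first minimizer of $s_k(Q(\mathbf G'u_k),\|y\|)$. For every bounded measurable $g(x,r)$ that is nonincreasing in $x$,}
\begin{equation}\label{eq:cos}
E\,g(\cos_{\kh}(y),\|y\|)\ge E\,g(\cos_1(y),\|y\|).
\end{equation}

\paragraph{Step 1: a monotone kernel.}
Let $u$ and $m$ be unit vectors and $\kappa\ge0$. Let $U$ have density proportional to $\exp(\kappa\,m'x)$ on the unit sphere of $\R^{f+1}$, and let $s:=|u'm|$. Relative to its distribution when $\kappa=0$, $|u'U|$ has a density at $t$ proportional to
\[
\cosh(\kappa st)\ \Psi\big(\kappa\sqrt{1-s^2}\sqrt{1-t^2}\big).
\]
Here $\Psi(x):=E\cosh(xS)$, with $S$ a coordinate of a uniform point on the unit sphere of $\R^f$. If $F$ is $\cosh$ or $\Psi$, then $F$ is a power series with nonnegative coefficients, so $\log F(e^x)$ is convex. Hence $F(b_2x)/F(b_1x)$ is nondecreasing in $x\ge0$ whenever $b_2\ge b_1\ge0$. Applying this to both factors shows that the family has a monotone likelihood ratio in $(s,t)$. Thus $P(|u'U|\le c)$ is a function of $(s,\kappa,c)$ that is nonincreasing in $s$.

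\paragraph{Step 2: induction on $d$.}
By integrating over level sets, we may take $g(x,r)=\ind{x\le c(r)}$, with $c$ measurable and $[0,1]$-valued. Strict and weak inequalities are interchangeable, because each $\cos_k(y)$ has a continuous distribution and is independent of $\|y\|$. Use \eqref{eq:split}, and let $\mathbf R$ be the restriction of $\mathbf G$ to $e^\perp$. Let $k^*$ be the first minimizer of
\[
s_k\big(\lambda c(\|y\|)^2\|y\|^2+Q^*(\mathbf R'u_k),\ \|y\|\big).
\]
By Lemma \ref{lem:freeze}, the left-hand side of \eqref{eq:cos} is at least $P(\cos_{k^*}(y)\le c(\|y\|))$. The index $k^*$ is a function of $(\mathbf R,\|y\|)$. Moreover, $y=y_1+\sigma\mathbf Ge$, where $y_1:=\mathbf Ra_1$ and $\mathbf Ge$ is independent of $\mathbf R$.

If $a_1=0$, which is always the case when $d=1$, then $y/\|y\|$ is uniform and independent of $(\mathbf R,\|y\|)$, and \eqref{eq:cos} follows. Otherwise, conditional on $(\mathbf R,\|y\|)$, the direction $y/\|y\|$ has the density of Step 1, with $m=y_1/\|y_1\|$ and $\kappa=\|y\|\|y_1\|/\sigma^2$. So for both $j=k^*$ and $j=1$,
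\[
P\big(\cos_j(y)\le c(\|y\|)\big)=E\,g_1\big(\cos_j(y_1),\|y_1\|,\|y\|\big),
\]
with the same function $g_1$, nonincreasing in its first argument.

The distribution of $\|y\|$ given $\mathbf R$ is continuous and depends only on $\|y_1\|$. Hence $\|y\|=\phi(\|y_1\|,\upsilon)$, where $\phi$ is the conditional quantile function and $\upsilon$ is uniform and independent of $\mathbf R$. Conditional on $\upsilon$, the index $k^*$ and the function $g_1$ have the form required by the claim, for $(\mathbf R,a_1,Q^*)$ in dimension $d-1$. By the induction hypothesis, the last display is at least as large for $j=k^*$ as for $j=1$. This proves \eqref{eq:cos}.

\subsection{Proof of Theorem \ref{thm:alt}}

\paragraph{Point 1.}
Apply the reduction of Section \ref{app:prelim} with an independent valid specification. Let $\sigma_0^2:=1-\Gamma\Sigma_{22}\Gamma'>0$ and
\[
G_k:=\big((Y_k-\Gamma X_k)/\sigma_0,\ \Sigma_{22}^{-1/2}X_k\big),\qquad a:=\big(\sigma_0,\ \Sigma_{22}^{1/2}\Gamma'\big).
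\]
Then \eqref{eq:G} holds, $Y_k=a'G_k$, $\|a\|=1$, and $m_k:=E[G_k]$ has norm $B_k$.

We prove the following claim by induction on $d$. \emph{For any $Q$ and $a$, there is an orthonormal basis $(e_j)$, depending only on $(Q,a)$, with the following property. Let $b_k:=\sum_j|a'e_j|\,|m_k'e_j|$, and let $\kh$ be the first minimizer of $s_k(Q(G_k))$, for real nondecreasing scores. Then, with $N\sim\N(0,1)$,}
\begin{equation}\label{eq:bias}
P(|a'G_{\kh}|\le c+b_{\kh})\ge P(\|a\|\,|N|\le c)\quad\text{for all }c\ge0 .
\end{equation}
Point 1 follows, since $b_k\le\|a\|\|m_k\|$ by the Cauchy--Schwarz inequality.

The claim is trivial if $a=0$. Otherwise, use \eqref{eq:split}, take $e_1=e$, and complete it with the basis of $e^\perp$ given by the induction hypothesis for $(Q^*,a_1)$. Then $b_k=\sigma|m_k'e|+b_{1k}$, where $b_{1k}$ is the corresponding sum in $e^\perp$. Write
\[
a'G_k=\sigma N_k+\sigma m_k'e+x_k,\qquad x_k:=a_1'G_k^\perp,
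\]
where the $N_k$ are standard normal and $(N_k)_k$ is independent of $(G^\perp_k)_k$. Let $k^*$ be the first minimizer of $s_k(\lambda(c+b_k)^2+Q^*(G_k^\perp))$, and let $\widetilde x_k:=\mathrm{sign}(x_k)(|x_k|-b_{1k})_+$. By Lemma \ref{lem:freeze} and the triangle inequality,
\[
P(|a'G_{\kh}|\le c+b_{\kh})\ge P(|a'G_{k^*}|\le c+b_{k^*})\ge P(|\sigma N_{k^*}+\widetilde x_{k^*}|\le c)=E\,h(|\widetilde x_{k^*}|),
\]
where $h(x):=P(|\sigma N+x|\le c)$ is nonincreasing on $[0,\infty)$. By the induction hypothesis, $|\widetilde x_{k^*}|$ is stochastically smaller than $\|a_1\||N|$. So the last term is at least $E\,h(\|a_1\||N|)=P(\|a\||N|\le c)$. This proves \eqref{eq:bias}.

\paragraph{Point 2.}
For the $F$-test, $Q$ is the squared norm of the last $q$ coordinates. The construction then takes $e_1$ to be the first coordinate vector and, if $\Gamma\ne0$, $e_2$ proportional to $(0,\Sigma_{22}^{1/2}\Gamma')$. The other basis vectors are orthogonal to $a$. Hence $b_k=|\mu_{1k}-\Gamma\mu_{2k}|+|\Gamma\mu_{2k}|$.

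\paragraph{Point 3.}
Let $k_0$ maximize $|\mu_{1k}|$, and apply the reduction with an independent copy of $Z_{k_0}$. Write $Y_k=V_k+\sigma_0N_k$, with $V_k:=\Gamma X_k$. The $N_k$ are standard normal, and $(N_k)_k$ is independent of $(X_k)_k$. If $\Gamma=0$, the result is immediate. Otherwise, $T_k=V_k^2/(\Gamma\Sigma_{22}\Gamma')+r_k$, where $(r_k)_k$ is nonnegative and independent of $(V_k)_k$. For each $c\ge0$, Lemma \ref{lem:freeze} gives an index $k^*$, depending only on $(r_k)_k$, such that
\[
P(|V_{\kh}|\le c)\ge P(|V_{k^*}|\le c)\ge P(|V_{k_0}|\le c).
\]
Since $P(|x+\sigma_0N|\le z)$ is nonincreasing in $|x|$, we obtain $P(|Y_{\kh}|\le z)\ge P(|Y_{k_0}|\le z)$.

\subsection{Proofs of Propositions \ref{prop:nosep} and \ref{prop:adapt}}

\paragraph{Proposition \ref{prop:nosep}.}
$\CC$ is at least the probability that specification 1 passes and covers. Royen (2014) proves that symmetric convex sets are nonnegatively correlated under any centered Gaussian measure, so this probability is at least $(1-\alpha)(1-\gamma)$. For sharpness, let $Y_1,X_1,\dots,X_K$ be independent standard normals, and let $Y_k=X_1$ for $k\ge2$. If specification 1 fails and $\gamma\le\alpha$, every later interval misses. Hence $\CC=(1-\alpha)(1-\gamma)/(1-\gamma^K)$, which tends to the bound as $K\to\infty$.

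\paragraph{Proposition \ref{prop:adapt}.}
Take $\Sigma_{22}=I_q$ without loss of generality, and write $Y_k=\Sigma_{12}X_k+N_k$. The $N_k$ have a common centered Gaussian distribution, and $(N_k)_k$ is independent of $(X_k)_k$. Applying the same orthogonal map to all the $X_k$ changes neither their joint distribution nor $(T_k)_k$. So, given $(T_k)_k$ and $\kh\ne0$, $X_{\kh}$ is distributed as $T_{\kh}^{1/2}U$, with $U$ uniform on the unit sphere. The conditional probability that $Y_{\kh}\in S$ is then $h(T_{\kh})$, where $h(t):=P(t^{1/2}\Sigma_{12}U+N_1\in S)$.

By Anderson (1955), $P(sx+N_1\in S)$ is nonincreasing in $s\ge0$ for each $x$. Hence $h$ is nonincreasing, as in the proof of Proposition 1 of CD. Conditions (i) and (ii) give $P(T_{\kh}\le t\mid\kh\ne0)\ge P(T_1\le t)$ for all $t$. Therefore $E[h(T_{\kh})\mid\kh\ne0]\ge E[h(T_1)]=P(Y_1\in S)$.

\end{document}
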